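# The effect of the number of segments on the primal affine algorithm for separable convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A piecewise linear approximation with $a$ segments per variable turns a separable convex program into a linear program with $a$ copies of each column. Hochbaum and Seshadri showed that the copies add little to the cost of one iteration of the primal affine algorithm. We ask what they add to the number of iterations. We fix a problem with linear equations and bounds, in which each cost is linear or smooth and strongly convex, not all being linear. The algorithm starts at the center of the box, assumed feasible. If the linear variables satisfy strict complementarity, a step fraction of order $\ln^{-7}(1/\varepsilon)$ gives an $\varepsilon$-accurate solution in $O(\ln^{11}(1/\varepsilon))$ iterations on all sufficiently fine grids, independently of $a$. If they do not, the count on fine grids is $\Theta(1/(\alpha\varepsilon))$ for all sufficiently small step fractions $\alpha$. Long steps do not remove this obstruction in general. For each $\bar\alpha<1$ we give a quadratic program in four variables on which every sequence of step fractions up to $\bar\alpha$ needs $\Omega(\sqrt a)$ iterations to reach accuracy $1/\sqrt a$.

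## 0. Introduction

We study the separable convex program

$$\text{(P)}\qquad \min\Big\{F(x)=\sum_{i=1}^n f_i(x_i)\ \Big|\ Ax=b,\ 0\le x\le e\Big\},$$

where $e$ is the vector of ones and $A$ has full row rank. We assume that $e/2$ is feasible. This holds, after rescaling, whenever a box is centered at a feasible point. Each $f_i$ is either *linear* or *curved*, the latter meaning that $f_i''$ is continuous and positive on $[0,1]$. At least one $f_i$ is curved. As in [6], a feasible point is *$\varepsilon$-accurate* if it lies within $\varepsilon$ of an optimal solution in the maximum norm.

Hochbaum and Seshadri [5] replace each $f_i$ by $a$ linear segments and apply the primal affine algorithm [4, 20], stepping a fraction $0.97$ of the way to the boundary. They observe that the duplicated columns leave the size of the normal equations unchanged and cost only $13an$ extra operations per iteration. They also compare a sequence of 8-segment programs with a single 80-segment program. Whether one fine grid can replace many coarse ones depends on a quantity that they measure but do not analyze: *how does the number of iterations grow with $a$?*

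We show that the answer is governed by the following condition.

(SC) Problem (P) has an optimal solution and a multiplier vector at which every *linear* variable is strictly between its bounds or has a nonzero reduced cost.

The condition always holds when $F$ is strongly convex. It asks nothing of the curved variables and allows degeneracy. Starting the algorithm at the center of the box, we prove three results. In the first two, $C$ depends only on (P).

1. Suppose (SC) holds, and let $\lambda=\ln(1/\varepsilon)$. If $a\ge C\lambda/\varepsilon$ and the step fraction is $\alpha\le 1/(C\lambda^7)$, then an $\varepsilon$-accurate point is found in $C\lambda^4/\alpha$ iterations, however large $a$ is (theorem 3.4).
2. Suppose (SC) fails. If $\varepsilon$ is small, $a\ge C/\varepsilon^2$ and $\alpha\le\varepsilon^4/C$, then the number of iterations is $\Theta(1/(\alpha\varepsilon))$ (theorem 4.1).
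3. For each $\bar\alpha<1$ there is a quadratic program with four variables and two equations on which, for large $a$, every sequence of step fractions up to $\bar\alpha$ needs $\Omega(\min\{1/\varepsilon,\sqrt a\})$ iterations for small $\varepsilon$ (theorem 5.8). This covers the fraction $0.97$, as well as fractions chosen with full knowledge of the future.

The primal affine algorithm converges for step fractions up to $2/3$ [17] and can fail for $0.999$ [9]. The short-step bound for its primal–dual relative [11] is linear in the number of columns, which here is $na$. Slow behavior is known from starting points near the boundary [10]. For other interior point methods it is known on specially constructed families of linear programs [3, 16].

The closest work concerns discretized semi-infinite programs. Powell [13] showed that Karmarkar's algorithm can need a number of iterations proportional to the number of constraints. Vanderbei [19] showed that affine scaling can converge to a nonoptimal point of the limiting problem. Todd [15] and Tunçel and Todd [18] asked which methods remain effective under refinement, and [18] bounds the number of iterations by the smoothness of the data for certain classes. The reweighted method of Lee and Sidford [8] depends only polylogarithmically on the number of columns, but it is a different algorithm. We know of no earlier bound, upper or lower, on the dependence on $a$ for the routine of [5].

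We use two known ideas. The continuous affine scaling trajectory has a simple form in Legendre coordinates [1, 2]. Variables that violate strict complementarity decay like the square root of the barrier parameter; see, for example, [12].

Section 1 reviews the algorithm, and section 2 contains estimates common to all problems. Sections 3 and 4 treat the cases in which (SC) holds and fails. Section 5 gives the lower bound for long steps, and section 6 has concluding remarks.

## 1. Review of the Primal Affine algorithm with duplicated columns

Let $a\ge2$. For an array $(u_{ij})$, with $i\le n$ and $j\le a$, write $\langle u\rangle_i=\frac1a\sum_j u_{ij}$ and $\langle u\rangle=\sum_i\langle u\rangle_i$. Products of arrays are taken entrywise. The slope of $f_i$ on its $j$th segment is $c_{ij}=a[f_i(j/a)-f_i((j-1)/a)]$. With $x_i=\langle z\rangle_i$, the linear program is

$$\min\{G(z)=F(0)+\langle cz\rangle \mid Ax=b,\ 0\le z_{ij}\le1\}.$$

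By convexity, $G(z)\ge F(x)$. Let $\mathcal R$ be the range of $A^{\mathrm T}$. The following is the iteration of [5, section 2]. We start it at the center, so no artificial variable is needed.

PRIMAL AFFINE ROUTINE

**Step 0:** Set $z_{ij}=1/2$ for all $i,j$.

**Step 1:** Set $d_{ij}=\min\{z_{ij},1-z_{ij}\}$.

**Step 2:** Find the $y\in\mathcal R$ that minimizes $\langle d^2r^2\rangle$, where $r_{ij}=c_{ij}-y_i$.

**Step 3:** Replace $z$ by $z'=z-hd^2r$, where $h$ is $\alpha$ times the largest step that keeps $z'$ in the unit cube. Go to step 1.

We call $\alpha\in(0,1)$ the *step fraction*. All segments of a linear variable keep a common value. The normal equations of step 2 give

$$\sum_i u_i\langle d^2r\rangle_i=0\quad(u\in\mathcal R),\qquad G(z)-G(z')=h\langle d^2r^2\rangle. \tag{1.1}$$

The matrices $(ADA^{\mathrm T})^{-1}AD$ are bounded over all positive diagonal $D$ [14]. The vector $y$ is such a weighted projection of weighted averages of the slopes. Hence $y$ is bounded by a constant that depends only on (P).

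Define $\theta(z)=2-1/z$ for $z\le1/2$ and $\theta(z)=1/(1-z)-2$ for $z\ge1/2$. Then $d=1/(2+|\theta|)$, and the derivative of $\theta$ is $1/d^2$. At iterate $k$, put

$$t=\sum_{l<k}h_l,\qquad T=1+t,\qquad Y=\sum_{l<k}h_ly^l\in\mathcal R,$$

and define the error $E$ by

$$\theta_{ij}=\theta(z_{ij})=Y_i-tc_{ij}+E_{ij}. \tag{1.2}$$

The index $k$ is omitted when no confusion can arise. Initially $E=0$.

LEMMA 1.3

Let $v_{ij}=hd_{ij}|r_{ij}|$. Then $\max v_{ij}\ge\alpha$. For each segment, $\theta'-\theta=-\gamma hr$ with

$$(1+v)^{-2}\le\gamma\le(1-\min\{v,\alpha\})^{-2}.$$

In particular, $|E'-E|\le6vh|r|$ if $v\le1/2$.

*Proof*

A segment moves a distance $vd$. Some segment covers the fraction $\alpha$ of its distance to a bound, and that distance is at least $d$. Between $z$ and $z'$, the distance to the nearer bound stays between $(1-\min\{v,\alpha\})d$ and $(1+v)d$. Now apply the mean value theorem to $\theta$. □

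## 2. The basic estimates

In sections 2–4, constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on (P). Norms are maximum norms, and $u^{\pm}=\max\{\pm u,0\}$. Let $X^*$ be the optimal set and $F^*$ the optimal value. Choose $0<q\le Q$ with $q\le f_i''\le Q$ for all curved $i$. Consecutive slopes of a curved variable then differ by an amount between $q/a$ and $Q/a$.

A *multiplier vector* is a $y\in\mathcal R$ whose reduced costs $f_i'(x_i)-y_i$ satisfy the optimality conditions at an optimal $x$. The set of such vectors does not depend on the choice of $x$. Take $x^*$ in the relative interior of $X^*$, and $y^*$ in the relative interior of the multiplier set.

Subtracting $y^{*\mathrm T}x$ from $F$ does not change the iterates, and replacing $x_i$ by $1-x_i$ only reflects them. We may therefore assume that $y^*=0$, that $x_i^*<1$, and that $f_i'(x_i^*)\ge0$, with equality if $x_i^*>0$. Partition the variables into four classes:

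- $S$: those with $f_i'(x_i^*)>0$, so that $x_i^*=0$;
- $J$: the curved ones with $f_i'(x_i^*)=0$;
- $B$: the linear ones with $x_i^*>0$;
- $V$: the linear ones with $x_i^*=0$ and $f_i'=0$.

A nonnegative affine function on a convex set that vanishes at a relative interior point vanishes identically. Hence $x_V=0$ throughout $X^*$, and the reduced costs on $V$ are zero for all multipliers. So (SC) holds if and only if $V$ is empty. We also write $I=\{i\mid x_i^*>0\}$ and $W=\{i\notin S\mid x_i^*=0\}$.

LEMMA 2.1

(i) For $u\in\mathcal R$, $\|u_W\|=O(\|u_I\|+\|u_W^+\|)$.

(ii) For $u\in\mathcal R$, there is $\hat u\in\mathcal R$ with $\hat u_B=0$, $\|\hat u_J-u_J\|=O(\|u_B\|)$ and $\|\hat u\|=O(\|\hat u_J\|)$.

(iii) For feasible $x$, $\operatorname{dist}(x,X^*)=O(\|x_J-x_J^*\|+\|x_S\|)$.

*Proof*

(i) Suppose $u_I=0$ and $u_W\le0$. Then small positive multiples of $u$ are multipliers. Since $0$ is in the relative interior, so are small negative multiples, and hence $u_W=0$. Thus the positively homogeneous function $\|u_I\|+\|u_W^+\|$ vanishes only at the origin of the subspace $\{u_{I\cup W}\mid u\in\mathcal R\}$. Compactness gives the bound.

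(ii) Subtract from $u$ a shortest vector of $\mathcal R$ that agrees with it on $B$. Let $\hat u$ be a shortest vector of $\mathcal R$ that agrees with the result on $B\cup J$.

(iii) $X^*$ consists of the feasible points with $x_J=x_J^*$ and $x_S=0$. By Hoffman's theorem [7], the distance to the solution set of a fixed consistent linear system is at most a constant times the violation. □

For $0<\delta\le1/2$, call an iterate *$\delta$-regular* if $T\le a$ and

$$|E_{ij}|\le\delta(1+t|c_{ij}|)\quad\text{for all } i,j. \tag{2.2}$$

The constants in the next two lemmas do not depend on $\delta$.

LEMMA 2.3

At a $\delta$-regular iterate:

(i) $G(z)-F^*=O(1/T)$ and $\|x_S\|=O(1/T)$;

(ii) $d_{ij}=\Omega(1)$ and $|Y_i|=O(1)$ for $i\in B$, and $Y_i^+=O(1)$ for $i\in V$;

(iii) $h=O(\alpha T)$.

*Proof*

For linear $i$, let $z_{ij}^*=x_i^*$. For curved $i$, let $z^*_{ij}$ fill the segments from left to right, so that $\langle z^*\rangle_i=x_i^*$. Then $G(z^*)-F^*=O(a^{-2})$. Also $c_{ij}(z_{ij}-z_{ij}^*)\ge0$, except for at most one segment of each curved variable, on which $t|c_{ij}|\le Q$. By (2.2), every segment satisfies

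$$(tc-E)(z-z^*)\ge\tfrac12t|c||z-z^*|-O(1).$$

Every segment also satisfies $\theta\cdot(z-z^*)\ge|z-z^*|/d-2$. This is immediate if $\theta$ and $z-z^*$ have the same sign. Otherwise $|z-z^*|\le d$, so the left side is at least $-1$ and the right side is at most $-1$.

Since $Y\in\mathcal R$, equation (1.2) gives $0=Y^{\mathrm T}(x-x^*)=\langle(\theta+tc-E)(z-z^*)\rangle$. Therefore

$$\langle|z-z^*|/d\rangle+t\langle|c||z-z^*|\rangle=O(1).$$

The second term gives (i). The first gives (ii), because $c_{ij}=0$ on $B\cup V$, and so $\theta_{ij}=Y_i+O(1)$ there.

For (iii), the point $z+(z'-z)/\alpha$ is feasible. By (1.1) and (i),

$$h\langle d^2r^2\rangle\le\alpha(G(z)-F^*)=O(\alpha/T).$$

Since $\|Y\|=O(t)$, every $d_{ij}$ is $\Omega(1/T)$. For a curved variable, $\langle r^2\rangle_i$ is at least the variance of its slopes, which is at least $q^2/16$. Hence $\langle d^2r^2\rangle=\Omega(T^{-2})$. □

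LEMMA 2.4

At a $\delta$-regular iterate, let $\ell\ge1+\ln T$, $i\in J$ and $u=Y_i+O(1)$. Then:

(i) $|x_i-x_i^*|=O((|u|+\ell)/T)$;

(ii) if $u\ge0$ or $x_i^*>0$, then $Tu(x_i-x_i^*)\ge\Omega(u^2)-O(\ell|u|)$;

(iii) if $u\le0$ and $x_i^*=0$, then $x_i=O(\ell/T)$.

*Proof*

We have $\theta_{ij}=u-t\tilde c_{ij}+O(1)$, where $\tilde c_{ij}$ lies between $c_{ij}/2$ and $3c_{ij}/2$. The spacing of the slopes and $T\le a$ give $\langle(1+t|c|)^{-1}\rangle_i=O(\ell/T)$. The segments with negative slope have total length $x_i^*+O(1/a)$.

Let $u\ge0$. The segments with $c<0$ have $1-z=O(1/(1+t|c|))$. Those with $tc\ge4u$ have $z=O(1/(1+tc))$. The remaining segments have total length $O((u+1)/T)$. This proves (i).

The segments with $0\le tc\le u/2$ have $\theta\ge-O(1)$, and hence $z=\Omega(1)$. Since $u=O(T)$ and $x_i^*<1$, their total length is at least $\Omega(u/T)-2/a$. This proves (ii).

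The case $u\le0$ is the mirror image, with the length estimate in (ii) now requiring $x_i^*>0$. If $u\le 0$ and $x_i^*=0$, then all slopes are positive and $z=O(1/(1+tc))$, which gives (iii). □

## 3. An iteration bound independent of the number of segments

In this section (SC) holds, so $V$ is empty. The main point is that the dual estimate $y$ is accurate to nearly $1/T$ outside $S$.

LEMMA 3.1

There is a $\delta>0$, depending only on (P), such that at every $\delta$-regular iterate, and for every $\ell\ge1+\ln T$,

$$\operatorname{dist}(x,X^*)=O(\ell/T),\qquad \|y_{B\cup J}\|=O(\ell^3/T),\qquad \max d_{ij}|r_{ij}|=O(\ell^3/T).$$

*Proof*

If $t<\ell$, the claims follow from the boundedness of $y$. Assume $t\ge\ell$.

We first show that $d_{ij}=O(1/T)$ for $i\in S$. For linear $i$, this is lemma 2.3(i). For curved $i$, we have $|E_{ij}|\le C_0\delta T$ with a constant $C_0$, and so

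$$\theta_{i1}-2C_0\delta T-QT(j-1)/a\le\theta_{ij}\le\theta_{i1}+2C_0\delta T.$$

Put $\Theta=2+\theta_{i1}^-+2C_0\delta T$. Since $z\ge1/(2+\theta^-)$,

$$x_i\ge\int_0^1\frac{ds}{\Theta+QTs}=\frac1{QT}\ln\Big(1+\frac{QT}{\Theta}\Big).$$

As $x_i=O(1/T)$, it follows that $\Theta\ge\kappa_0T$, where $\kappa_0>0$ does not depend on $\delta$. Fix $\delta\le\kappa_0/(8C_0)$. For $T\ge8/\kappa_0$ we obtain $\theta_{i1}\le-\kappa_0T/2$, and hence $\theta_{ij}\le-\kappa_0T/4$ for all $j$. For smaller $T$ there is nothing to prove.

Next we bound $Y_J$. Let $u=\hat Y$ be given by lemma 2.1(ii). By lemma 2.3(ii), $u_J=Y_J+O(1)$. Put $\rho=\|u_I\|+\|u_W^+\|$, so that $\|u\|=O(\rho)$ by lemma 2.1. Lemmas 2.3(i) and 2.4 give

$$0=Tu^{\mathrm T}(x-x^*)\ge\Omega(\rho^2)-O(\ell\rho).$$

Thus $\rho=O(\ell)$ and $\|Y_J\|=O(\ell)$. Lemmas 2.4(i) and 2.1(iii) now give the first claim.

For $i\in J$ we have shown that

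$$\tfrac12t|c_{ij}|-O(\ell)\le|\theta_{ij}|\le\tfrac32t|c_{ij}|+O(\ell). \tag{3.2}$$

Hence $d\le4/(t|c|)$, except on a set of segments of total length $O(\ell/t)$ on which $|c|=O(\ell/t)$. The segments within distance $\ell/t$ of $x_i^*$ have total length at least $\ell/t$, and on them $d=\Omega(1/\ell)$. Writing $m_i=\langle d^2\rangle_i$ and summing over the segments, we get, for $i\in J$,

$$d|c|=O(\ell/t),\qquad \langle d^2|c|\rangle_i=O(\ell^2/t^2),\qquad \Omega(1/(\ell t))\le m_i\le O(\ell/t). \tag{3.3}$$

Since $y$ is a projection of $c$, we have $\sum_im_iy_i^2\le\langle d^2c^2\rangle=O(\ell^2/t^2)$. On $B$ we have $m_i=\Omega(1)$, so $\|y_B\|=O(\ell/t)$. Now take $u=\hat y$ in (1.1). This gives

$$\sum_{i\in J}m_iu_i^2=\sum_{i\in J}u_i\big[\langle d^2c\rangle_i+m_i(u_i-y_i)\big]+\sum_{i\in S}u_i\langle d^2r\rangle_i=O(\|u\|\ell^2/t^2).$$

The left side is $\Omega(\|u\|^2/(\ell t))$. Hence $\|u\|=O(\ell^3/t)$, which proves the second claim. The third follows from $d|r|\le d|c|+d|y_i|$, considered separately on $J$, $B$ and $S$. □

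THEOREM 3.4

Suppose (SC) holds. There is a constant $C$, depending only on (P), with the following property. Let $0<\varepsilon\le1/3$ and $\lambda=\ln(1/\varepsilon)$. If $a\ge C\lambda/\varepsilon$ and the step fraction is a constant $\alpha\le1/(C\lambda^7)$, then the Primal Affine routine finds an $\varepsilon$-accurate point within $C\lambda^4/\alpha$ iterations.

*Proof*

Take $\delta$ from lemma 3.1. Put $T^*=C_1\lambda/\varepsilon$ and $\ell=1+\ln(2T^*)$. Choose the constant $C_1$ so large that the distance bound of lemma 3.1 is at most $\varepsilon$ when $T\ge T^*$. Then $\ell=O(\lambda)$. Let $a\ge2T^*$.

Suppose that iterates $0,\dots,k$ are $\delta$-regular and that $T_k\le T^*$. By lemmas 2.3(iii) and 3.1, each of the corresponding steps has $h=O(\alpha T)$ and $v=O(\alpha\ell^3)$. For $C$ large, this gives $h\le T$ and $v\le1/2$. So $T_{k+1}\le2T^*\le a$, and lemma 1.3 yields

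$$|E_{ij}^{k+1}|=O(\alpha\ell^3)\Big(t_{k+1}|c_{ij}|+\sum_{l\le k}h_l|y_i^l|\Big).$$

For $i\in S$, we have $|y_i^l|=O(1)=O(|c_{ij}|)$. For the other $i$, the sum is $O(\ell^3\sum_lh_l/T_l)=O(\ell^4)$. Hence (2.2) holds at iterate $k+1$ when $\alpha\ell^7$ is small enough.

By induction, all iterates up to and including the first with $T>T^*$ are $\delta$-regular. That iterate is $\varepsilon$-accurate. Before it, $h\ge\alpha/\max d|r|=\Omega(\alpha T/\ell^3)$, so each step increases $\ln T$ by $\Omega(\alpha/\ell^3)$. □

## 4. The case without strict complementarity

We now show that the conclusion of theorem 3.4 is false for every problem that violates (SC), and we find the exact order of the count for short steps.

THEOREM 4.1

Suppose (SC) fails. There is a constant $C$, depending only on (P), with the following property. If $\varepsilon\le1/C$, $a\ge C\varepsilon^{-2}$ and the step fraction is a constant $\alpha\le\varepsilon^4/C$, then the index of the first $\varepsilon$-accurate iterate lies between $1/(C\alpha\varepsilon)$ and $C/(\alpha\varepsilon)$.

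*Proof*

Put $T^*=C_1\varepsilon^{-2}$ with $C_1$ a large constant, and let $a\ge2T^*$. While $|E|\le1/2$ and $T\le T^*$, lemma 2.3(iii) gives $h=O(\alpha T^*)$, and also $v=O(h)$. By lemma 1.3, the accumulated error is $O(\alpha (T^*)^2)$. So, for $C$ large, induction shows that $h\le1$ and $|E_{ij}|\le1/2$ up to the first iterate with $T>T^*$. We consider only these iterates, all of which are $\frac12$-regular.

*Upper bound.* Lemma 2.3(i) and strong convexity give

$$\|x_J-x_J^*\|=O(T^{-1/2}). \tag{4.2}$$

By lemma 2.1(iii), the first iterate with $T>T^*$ is $\varepsilon$-accurate if $C_1$ is large.

Fix a segment $(i,j)$. The segments $(i,j')$ with $|j'-j|\le a/T$ have total length at least $1/T$. On them, $\theta$ differs from $\theta_{ij}$ by at most $Q+1$, and $r$ differs from $r_{ij}$ by at most $Q/T$. Together with lemma 1.3, this gives

$$\alpha\le h\max d|r|=O\big(h\sqrt{T\langle d^2r^2\rangle}+h/T\big).$$

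Over the iterations with $2^s\le T<2^{s+1}$, we have $\sum h=O(2^s)$. By (1.1) and lemma 2.3(i), also $\sum h\langle d^2r^2\rangle=O(2^{-s})$. By the Cauchy–Schwarz inequality, there are $O(2^{s/2}/\alpha)$ such iterations. Summing over $s$ gives $O(1/(\alpha\varepsilon))$.

*Lower bound.* By (4.2) and lemmas 2.4(ii) and 2.3(ii), $\|Y_I\|+\|Y_W^+\|=O(\sqrt T)$. Lemma 2.1(i) then gives

$$\|Y_{I\cup W}\|=O(\sqrt T). \tag{4.3}$$

For $i\in V$, this implies $x_i=\Omega(T^{-1/2})$. Since $x_V=0$ on $X^*$,

$$\operatorname{dist}(x,X^*)=\Omega(T^{-1/2}). \tag{4.4}$$

Hence no iterate is $\varepsilon$-accurate before $T$ reaches some value $\tau_2=\Omega(\varepsilon^{-2})$, which we may take to be at most $T^*$. Let $\tau_1=\tau_2/C_2$, where the constant $C_2$ is chosen below. For small $\varepsilon$, $\tau_1$ is large.

Consider the first iterate with $T\ge\tau_1$. By (4.4) and lemmas 2.1(iii) and 2.3(i), some $i\in J$ has $|x_i-x_i^*|=\Omega(\tau_1^{-1/2})$. By lemma 2.4, $|Y_i|=\Omega(\sqrt{\tau_1})$, and $Y_i>0$ if $x_i^*=0$. We treat $Y_i>0$, the other case being its mirror image.

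By (4.3), $Y_i/(2t)$ is small, so some slope $c_{ij}$ lies within $Q/a$ of it. Fix this $j$ and follow the quantity $\psi=Y_i-tc_{ij}$. At present $\psi=\Omega(\sqrt{\tau_1})$. When $T$ reaches $\tau_2$, (4.3) gives

$$\psi\le O(\sqrt{\tau_2})-\Omega(\tau_2/\sqrt{\tau_1}),$$

which is negative if $C_2$ is large.

Throughout this period, $Y_i-tc_{ia}<0$ by (4.3). So while $\psi\ge0$, there is a $j'\ge j$ with $0\le Y_i-tc_{ij'}\le Q$. This segment has $d_{ij'}=\Omega(1)$, and step 3 gives $hd_{ij'}^2|r_{ij'}|\le\alpha$. Therefore

$$\psi-\psi'=h(c_{ij}-y_i)\le h(c_{ij'}-y_i)=O(\alpha).$$

The period thus lasts $\Omega(\sqrt{\tau_1}/\alpha)=\Omega(1/(\alpha\varepsilon))$ iterations. □

## 5. A lower bound for long steps

The last proof rests on a half-filled segment that limits the step. With long steps the error $E$ is not small, and such a segment might disappear. We show that it persists for the problem

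$$\min\{\tfrac12x_1^2+\tfrac M2x_3^2\mid x_1+x_2=1,\ x_3+x_4=1,\ 0\le x\le e\}. \tag{5.1}$$

Its unique optimal solution is $(0,1,0,1)$, which also solves the linear program for every $a$. The step fractions $\alpha_k\le\bar\alpha<1$ may now vary arbitrarily with $k$.

The two blocks of (5.1) interact only through the step $h$. In the first block, write $p=x_1$, and let $z_1,\dots,z_a$ be the segments of $x_1$. Their slopes are $c_j=(j-\frac12)/a$. The segments of $x_2$ have the common value $z_0=1-p$ and slope $c_0=0$. Averages $\langle\cdot\rangle$ run over $j=1,\dots,a$. The iteration is

$$z_j'=z_j+hd_j^2(y-c_j)\quad(0\le j\le a),\qquad y=\frac{\langle d^2c\rangle}{p^2+\langle d^2\rangle}. \tag{5.2}$$

Here $0<y<c_a$. So $z_0$ increases and $z_a$ decreases, and $d_0=p\le1/2$.

The second block obeys the same recursion with steps $Mh$. Its purpose is to keep $h$ small until the first block has reached a state that we can analyze. The next two lemmas concern any run of (5.2) from the center in which, at step $k$, no segment covers more than the fraction $\alpha_k$ of its distance to a bound. Lemma 1.3, apart from its first assertion, applies to such a run.

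LEMMA 5.3

There is a constant $C=C(\bar\alpha)$ with the following property. For every $t^*$ and all sufficiently large $a$, depending on $t^*$ and $\bar\alpha$, we have $h\le CT^{4/5}$ whenever $t\le t^*$.

*Proof*

Let $\Delta=\max_j|z_j-z_{j+1}|$. The function $z\mapsto d^2$ is 1-Lipschitz and $|r|\le1$, so $\Delta'\le(1+h)\Delta+h/(4a)$. Hence $\Delta\le e^t/(4a)\le1/4$ for large $a$. We claim that

$$hz_j(c_j-y)\le12\ \text{ if } c_j>y,\qquad h(1-z_j)(y-c_j)\le12\ \text{ if } c_j<y.$$

Let $c_j>y$. Positivity of $z_j'$ gives $h(c_j-y)\le z_j/d_j^2$. If $z_j\le3/4$, then $d_j\ge z_j/3$ and the claim follows. If $z_j>3/4$, then since $z_a\le1/2$, some $j'>j$ has $1/2\le z_{j'}\le3/4$. So $h(c_j-y)\le h(c_{j'}-y)\le12$. The case $c_j<y$ is symmetric, using $z_0\ge1/2$.

In particular $v\le12$. Lemma 1.3 then holds with $\gamma_-=1/169\le\gamma\le\gamma_+=(1-\bar\alpha)^{-2}$, and so

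$$1/p-2=\theta_0\le\gamma_+Y,\qquad \theta_j\ge\gamma_-Y-\gamma_+tc_j.$$

If $p\le1/4$, it follows that $z_j\ge1/2$ whenever $c_j\le\beta$, for some $\beta=\Omega(1/(pT))$. Thus $2p\ge\min\{1,\beta\}-1/a$. In all cases, for large $a$, we obtain $p=\Omega(T^{-1/2})$, with a constant depending only on $\bar\alpha$.

We may assume $h\ge12$. By the claim, the segments with $c_j>y$ contribute at most

$$R=\frac1a+\int_0^1\min\Big\{1,\frac{12}{hs}\Big\}ds\le\frac1a+\frac{12\ln h}h$$

to $p$. Hence $p\le y+1/a+R$. Also $hp^2y=p-p'\le R$, because only these segments decrease.

Take $a$ so large that $1/a\le p^3/8$. Either $12(\ln h)/h\ge p/4$, or else $y\ge p/2$ and $hp^3/2\le R$. In both cases $h/\ln h=O(p^{-3/2})=O(T^{3/4})$, which proves the lemma. □

LEMMA 5.4

There are absolute positive constants $\tau,\delta,\sigma,\Gamma$ with the following property. Suppose $h_k\le\delta$ whenever $t_k<\tau$. Then every iterate with $\tau\le t_k\le a/(2\Gamma)$ satisfies

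$$p\ge\frac1{2\sqrt{\Gamma t_k}},\qquad h_k\le6\alpha_k\sigma^{-2}\sqrt{t_k}.$$

*Proof*

Put $\Gamma=16e^{26}$. The constant $\sigma$ will depend only on $\Gamma$. We then take $\tau$ large in terms of $\sigma$, and finally $\delta\le1$ small in terms of $\tau$.

Let $k_0$ be the first index with $t_k\ge\tau$. By lemma 1.3, we may assume that $|E_j|\le1/(4\Gamma)$ at $k_0$. For $h\le1$, the update (5.2) is nondecreasing in $z_j$ and decreasing in $c_j$. So $z_0\ge z_1\ge\dots\ge z_a$ at $k_0$.

Call a segment *upper* if $z_j\ge1/2$, and *lower* otherwise. Put $\phi_j=1/(1-z_j)$. We prove the following by induction on $k\ge k_0$, as long as $t_k\le a/(2\Gamma)$.

(A) The upper segments are $0,\dots,j^*$ for some $j^*$. They have been upper ever since $k_0$, and $\phi_{j^*}\le3$.

(B) With $s=c_{j^*}$, we have $s\ge\sigma/\sqrt t$ and $y\le(1-\sigma)s$. Moreover, $\phi_j\ge\sigma ts$ whenever $c_j\le y$.

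*Consequences for one step.* Suppose (A) and (B) hold at some iterate. The step restriction at $j^*$ gives $h(s-y)\le\alpha_k(\phi_{j^*}^2-\phi_{j^*})\le6\alpha_k$. Therefore

$$h\le6\alpha_k\sigma^{-2}\sqrt t. \tag{5.5}$$

For an upper segment, put $\beta_j=h(y-c_j)/\phi_j$, so that $\phi_j'=\phi_j/(1-\beta_j)$.

- If $c_j>y$, then $h(c_j-y)\le6$. Hence $-3\le\beta_j<0$ and $\beta_j^2\le6(z_j-z_j')$.
- If $c_j\le y$, then (B) and (5.5) give $0\le\beta_j\le h/(\sigma t)\le1/4$. They also give $z_j'-z_j\le\sigma^{-3}ht^{-3/2}$ and $\beta_j^2\le6\sigma^{-4}ht^{-3/2}$.

By (5.5), $h\le t$, so the sum of $ht^{-3/2}$ over any number of such steps is at most $6/\sqrt\tau$. For large $\tau$, a segment therefore rises by a total of at most 1 in the steps that it begins as an upper segment. Hence it falls by a total of at most 2. With $\omega_j=\beta_j/(1-\beta_j)$, we conclude that $|\omega_j|\le3/4$, and that $\sum\omega_j^2\le13$ over these steps.

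*Comparison of two segments.* Assume (A) and (B) at iterates $k_0,\dots,k-1$. For upper segments $i<j$, direct calculation gives

$$\phi_i'-\phi_j'=(1-\omega_i\omega_j)(\phi_i-\phi_j)+\frac{h(c_j-c_i)}{(1-\beta_i)(1-\beta_j)}.$$

We have $|\ln(1-\omega_i\omega_j)|\le2|\omega_i\omega_j|$. By the Cauchy–Schwarz inequality, any product of these factors over distinct steps lies in $[e^{-26},e^{26}]$. The coefficient of $h(c_j-c_i)$ lies in $[1/16,2]$. At $k_0$, the difference $\phi_i-\phi_j$ is nonnegative and within $1/(2\Gamma)$ of $t(c_j-c_i)$. So at iterate $k$,

$$\max\{0,\ t(c_j-c_i)/\Gamma-\tfrac12\}\le\phi_i-\phi_j\le\Gamma t(c_j-c_i)+\tfrac12. \tag{5.6}$$

This holds for all $i<j$ that were upper at $k-1$ or, if $k=k_0$, that are upper at $k_0$.

*Proof of (A).* At $k_0$, (A) follows from the ordering of the segments, from $z_a<1/2$ and from (1.2). Let $k>k_0$. Lower segments have $c_j>y$, so they stay lower. By (5.6), the segments that remain upper form an initial interval, which contains 0. If $j^*$ is unchanged, then $\phi_{j^*}$ has decreased. Otherwise $\phi_{j^*+1}<2$, and (5.6) gives $\phi_{j^*}\le2+\Gamma t/a+\frac12\le3$.

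*Decay away from $j^*$.* Let $j^*$ and $s$ refer to iterate $k$. Let $j>j^*$, and let $l\ge k_0$ be the first iterate at which $j$ is lower. At $l$,

$$1/z_j+\phi_{j^*}\ge t(c_j-s)/\Gamma-\tfrac12.$$

This follows from (5.6) if $l>k_0$, and from (1.2) if $l=k_0$. In each later step, $1/z_j$ increases by at least $h(c_j-y)$, and $\phi_{j^*}$ changes by at least $h(y-s)$. So the inequality still holds at $k$.

Combining this with $\phi_{j^*}\le3$, and using (5.6) for $j<j^*$, we get $1/d_j\ge t|c_j-s|/\Gamma-4$ for every $j$. Since $1/d_j\ge2$, it follows that $d_j|c_j-s|\le3\Gamma/t$. As $t\le a$, summation gives

$$\langle d^2\rangle=O(1/t),\qquad \langle d\rangle=O(\ln t/t),\qquad \langle d^2|c-s|\rangle=O(\ln t/t^2), \tag{5.7}$$

with constants depending only on $\Gamma$.

*Proof of (B).* By (5.6), $1/p=\phi_0\le4+\Gamma ts$. Also $p\ge j^*/(2a)\ge s/2$. Hence $1\le4p+2\Gamma tp^2$, which gives $p\ge1/(2\sqrt{\Gamma t})$. Since $p\le s+1/a+\langle d\rangle$, we obtain $s\ge1/(4\sqrt{\Gamma t})$ for large $\tau$.

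By (5.2) and (5.7), there is a $\sigma_1\in(0,1/4)$, depending only on $\Gamma$, such that for large $\tau$

$$y\le s\,\frac{\langle d^2\rangle}{p^2+\langle d^2\rangle}+\frac{\langle d^2|c-s|\rangle}{p^2}\le(1-2\sigma_1)s+O(\ln t/t)\le(1-\sigma_1)s.$$

If $c_j\le y$, then (5.6) gives $\phi_j\ge\sigma_1ts/\Gamma$. So (B) holds with $\sigma=\sigma_1/\Gamma$. This completes the induction, in the course of which both assertions of the lemma were proved. □

THEOREM 5.8

There is an absolute constant $\kappa>0$ with the following property. For every $\bar\alpha<1$ there are $M$ and $a_0$ such that, on problem (5.1) with $a\ge a_0$ and any step fractions $\alpha_k\in(0,\bar\alpha]$, the Primal Affine routine satisfies

$$x_1^k\ge\frac{\kappa}{1+\sum_{l<k}\alpha_l}\qquad\text{whenever}\qquad\sum_{l<k}\alpha_l\le\kappa\sqrt a.$$

In particular, an $\varepsilon$-accurate point requires at least $\min\{\kappa/\varepsilon-1,\ \kappa\sqrt a\}$ iterations.

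*Proof*

Take the constants of lemma 5.4, and apply lemma 5.3 to the second block with $t^*=M\tau$. While $t<\tau$, it gives $Mh\le C(1+M\tau)^{4/5}$. Choose $M$ so large that this forces $h\le\delta$, and then choose $a_0$ large.

While $t<\tau$, the first block has $1/p=2+\theta_0\le3+\tau$. Afterwards, as long as $t\le a/(2\Gamma)$, lemma 5.4 gives $\sqrt{t_{k+1}}\le\sqrt{t_k}+3\sigma^{-2}\alpha_k$. By induction,

$$\sqrt{t_k}\le\sqrt{\tau+1}+3\sigma^{-2}\sum_{l<k}\alpha_l$$

as long as the right side is at most $\sqrt{a/(2\Gamma)}$. This condition holds in the stated range if $\kappa$ is small and $a_0$ is large. The bound on $p$ in lemma 5.4 finishes the proof. □

## 6. Concluding remarks

The cost of duplicated columns depends on the problem. Under (SC), and in particular for a smooth strongly convex objective, the routine reaches accuracy $O(\ln a/a)$ on a single grid in $O(\ln^{11}a)$ iterations with a suitable step fraction. Each of these iterations uses normal equations of the original size. Without (SC), accuracy of order $1/\sqrt a$ costs $\Theta(\sqrt a/\alpha)$ very short steps, and on problem (5.1) no choice of step fractions up to $\bar\alpha$ does better than $\Omega(\sqrt a)$ iterations.

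The results have limits. The constants in theorems 3.4 and 4.1 depend on the problem, and we do not claim that they are polynomial in its size. The powers of the logarithm have not been optimized. All three theorems assume that linear variables are split into $a$ segments like the others, as in the formulation of [5]. We have made no computational experiments.

Theorem 3.4 does not cover a fixed step fraction such as $0.97$. It remains open whether a polylogarithmic bound, uniform in $a$, holds under (SC) for such a fraction.

## References

[1] I. Adler and R.D.C. Monteiro, Limiting behavior of the affine scaling continuous trajectories for linear programming problems, Math. Progr. 50(1991)29–51.

[2] D.A. Bayer and J.C. Lagarias, The nonlinear geometry of linear programming II: Legendre transform coordinates and central trajectories, Trans. Amer. Math. Soc. 314(1989)527–581.

[3] A. Deza, E. Nematollahi and T. Terlaky, How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds, Math. Progr. 113(2008)1–14.

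[4] I.I. Dikin, Iterative solution of problems of linear and quadratic programming, Sov. Math. Dokl. 8(1967)674–675.

[5] D.S. Hochbaum and S. Seshadri, The empirical performance of a polynomial algorithm for constrained nonlinear optimization, Ann. Oper. Res. 43(1993)229–248.

[6] D.S. Hochbaum and J.G. Shanthikumar, Convex separable optimization is not much harder than linear optimization, J. ACM 37(1990)843–862.

[7] A.J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49(1952)263–265.

[8] Y.T. Lee and A. Sidford, Path finding methods for linear programming, in: *Proc. 55th IEEE Symp. on Foundations of Computer Science* (2014) pp. 424–433.

[9] W.F. Mascarenhas, The affine scaling algorithm fails for stepsize 0.999, SIAM J. Optim. 7(1997)34–46.

[10] N. Megiddo and M. Shub, Boundary behavior of interior point algorithms in linear programming, Math. Oper. Res. 14(1989)97–146.

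[11] R.D.C. Monteiro, I. Adler and M.G.C. Resende, A polynomial-time primal–dual affine scaling algorithm for linear and convex quadratic programming and its power series extension, Math. Oper. Res. 15(1990)191–214.

[12] R.D.C. Monteiro and S.J. Wright, Local convergence of interior-point algorithms for degenerate monotone LCP, Comput. Optim. Appl. 3(1994)131–155.

[13] M.J.D. Powell, On the number of iterations of Karmarkar's algorithm for linear programming, Math. Progr. 62(1993)153–197.

[14] G.W. Stewart, On scaled projections and pseudoinverses, Lin. Alg. Appl. 112(1989)189–193.

[15] M.J. Todd, Interior-point algorithms for semi-infinite programming, Math. Progr. 65(1994)217–245.

[16] M.J. Todd and Y. Ye, A lower bound on the number of iterations of long-step primal–dual linear programming algorithms, Ann. Oper. Res. 62(1996)233–252.

[17] T. Tsuchiya and M. Muramatsu, Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems, SIAM J. Optim. 5(1995)525–551.

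[18] L. Tunçel and M.J. Todd, Asymptotic behavior of interior-point methods: A view from semi-infinite programming, Math. Oper. Res. 21(1996)354–381.

[19] R.J. Vanderbei, Affine-scaling trajectories associated with a semi-infinite linear program, Math. Oper. Res. 20(1995)163–174.

[20] R.J. Vanderbei, M.S. Meketon and B.A. Freedman, A modification of Karmarkar's linear programming algorithm, Algorithmica 1(1986)395–407.
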